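# Exact rates for the functional relative regression under left-truncation: the role of the smoothest inverse moments

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the optimal almost complete rate of relative error regression with a functional covariate of unknown law, under any independent left-truncation that leaves the model identifiable. We assume that the response has a known positive lower bound, with a power bound on its mass near that point, and that finitely many conditional inverse moments are Hölder with exponents in (0,1]. Existing bounds depend only on the rougher of the first two moments. We show that every smoother moment, even one that does not enter the regression operator, cancels one order of the singularity created by the truncation. We also characterize the rates that one estimator can attain over a finite family of such classes. With two smoothness levels, if we do not know which moments are the smoother ones, they can improve the rate only when they form a strict majority.

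**Keywords:** Truncated data; Functional regression; Relative error; Lower bound; Divided differences; Adaptation.

**Mathematics Subject Classification:** 62G05, 62G08, 62G20, 62C20, 62N02.

## 1 Introduction

Let $X$ be a functional covariate and $Y$ a positive response, observed only when $Y\ge T$ for an independent variable $T$ with distribution function $G$. The best predictor for the mean squared relative error is (Park and Stefanski, 1998)
$$R(x)=\frac{g_1(x)}{g_2(x)},\qquad g_\gamma(x)=\mathbb E[Y^{-\gamma}\mid X=x].$$
Suppose that $g_\gamma$ is Hölder with exponent $k_\gamma$, and let $\phi$ be the small ball function. For a local linear estimator, Altendji (preprint) states the bound
$$O\big(h^{k_1\wedge k_2}\big)+O_{a.co}\Big(\sqrt{\log n/(n\phi(h))}\Big).\tag{1.1}$$
We ask for the best possible rate.

Assumption (H7) of that paper bounds all the inverse moments by one constant, which forces $Y\ge1$. The function $G$ may vanish at $1$, and responses near $1$ are then rarely observed. We add a power bound on the mass of $Y$ near $1$, take exponents in $(0,1]$, and prove matching upper and lower bounds for every $G$ that is positive on $(1,\infty)$. They have three consequences.

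1. The rate is not a function of $k_1\wedge k_2$. Under heavy truncation it can be governed by $k_1\vee k_2$.
2. Smoothness of $g_3,g_4,\dots$ can improve the rate for $R$ by a power of $n$. It can even restore (1.1) when the weights $1/G(Y)$ have infinite variance.
3. Not knowing which moments are smooth can cost a power of $n$. On the union of two classes, the rate is that of the coordinatewise minimum of their exponents.

The bound (1.1) was obtained for kernel estimators by Demongeot et al. (2016) with complete data and by Altendji et al. (2018) under truncation. Boucetta et al. (2023) added censoring and uniformity in $x$, assuming a gap between the left endpoints of $T$ and $Y$. These are upper bounds. Lower bounds for ordinary functional regression with complete data are due to Mas (2012).

The role of the condition $\int dF/G<\infty$, where $F$ is the law of $Y$, goes back to Woodroofe (1985). Slow rates caused by large inverse weights, and the trimming or capping of such weights, are studied by Khan and Tamer (2010) and Dorn (2025). Known auxiliary moments have been used to correct selection, for example by Nevo (2003). Here the auxiliary moments are unknown, and only their smoothness is used.

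Our treatment of several classes follows the between-class principle that Cai and Low (2005) developed for linear functionals in white noise. Their Example 2 shows a polynomial price of adaptation when a function has different smoothness on the two sides of a point. To our knowledge, the cancellation mechanism and the rates found below are new.

Section 2 gives the model, the rate and the estimator. Section 3 contains the pointwise lower bounds, and Section 4 the matching uniform upper bound with examples. All proofs are in the appendix.

## 2 The model, its rate and its estimator

**Notations.** Let $(\mathcal F,d)$ be a separable semi-metric space with open balls $B(x,h)$, and let $x_0\in S_{\mathcal F}\subset\mathcal F$. A model $P$ consists of the law $\mu$ of $X$ and the conditional laws $F_x$ of $Y$. For a measure $\nu$, we write $\nu(f)=\int f\,d\nu$.

The variable $T$ is independent of $(X,Y)$. We observe $n\ge3$ independent triples $(X_i,Y_i,T_i)$ from the law $P^*$ of $(X,Y,T)$ given $Y\ge T$, and we put $\tau=\mathbb P(Y\ge T)$.

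Fix an integer $p\ge2$, constants $\theta>0$ and $L\ge1$, and a nondecreasing function $\phi:(0,1]\to(0,1]$ with $\phi(0+)=0$. Their roles are given in Section 3.1. Set
$$\lambda_n=\frac{\log n}{n},\qquad u_n(h)=\frac{\lambda_n}{\phi(h)},\qquad \zeta(y)=1\wedge\log y.$$

We write $Z_n=O_{a.co}(v_n)$ *under* $P$ if $\sum_nP^*(|Z_n|>Cv_n)<\infty$ for some $C$. We say that this holds *over* a class $\mathcal P$ if $\sum_n\sup_{P\in\mathcal P}P^*(|Z_n|>Cv_n)<\infty$ for some $C$.

**The rate.** For integers $l,j\ge0$ and for $u>0$, put $s_l=2^{-l}$, $G_l=G(e^{s_l})$ and
$$t_l(u)=\min\{u/G_l,\ s_l^\theta\},\qquad \omega_j(u)=\Big(\sum_{l\ge0}s_l^{2j+\theta}\,t_l(u)\Big)^{1/2}.\tag{2.1}$$
The quantity $\omega_j$ will measure the error in estimating the mean of a function that vanishes to order $j$ at $y=1$. Let
$$r_n(k,j)=\inf_{0<h\le1}\big\{h^k+\omega_j(u_n(h))\big\}.$$
For $\mathbf k=(k_1,\dots,k_p)\in(0,1]^p$, let $j_\gamma=\#\{\gamma':k_{\gamma'}>k_\gamma\}$ count the moments smoother than $g_\gamma$. The optimal rate will be
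$$\boxed{\ \varepsilon_n(\mathbf k)=\max_{\gamma:\ k_\gamma\ge k_1\wedge k_2}r_n(k_\gamma,j_\gamma).\ }\tag{2.2}$$

**The divided differences.** For $A\subset\{1,\dots,p\}$, put $\bar A=A\cup\{0\}$ and
$$D_A(y)=\sum_{\gamma\in\bar A}\frac{y^{-\gamma}}{\prod_{\gamma'\in\bar A\setminus\{\gamma\}}(\gamma'-\gamma)}.\tag{2.3}$$
For instance, $D_\emptyset=1$, $D_{\{1\}}=1-1/y$ and $D_{\{1,2\}}=(1-1/y)^2/2$. For $g\in\mathbb R^p$, define $m_A(g)$ by replacing $y^{-\gamma}$ with $g_\gamma$ in (2.3), where $g_0=1$.

With $j=|A|$, the function $D_A$ is $(-1)^j$ times the divided difference of $\gamma\mapsto y^{-\gamma}$ on $\bar A$. The mean value theorem for divided differences, together with the bound $D_A\le p+1$, gives for $z>0$ and $y>1$
$$\frac{z^je^{-pz}}{j!}\le D_A(e^z)\le\frac{z^j}{j!},\qquad D_A(y)\le(p+1)\zeta(y)^j.\tag{2.4}$$
If $\emptyset=A_0\subset\dots\subset A_j=A$ with $|A_i|=i$, then by triangularity $D_{A_0},\dots,D_{A_j}$ is a basis of $V_A=\operatorname{span}\{y^{-\gamma}:\gamma\in\bar A\}$.

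The idea is to add the indices from the smoothest moment to the roughest. The ratio $m_{A_{j+1}}/m_{A_j}$ then involves only the $j+1$ smoothest moments, and both of its integrands vanish to order at least $j$ at $y=1$. So the rougher ratios, which need small bandwidths, suffer least from the truncation.

**The estimation of the weights.** Let $y_0=\exp((2L)^{-1/\theta})$. For $y>1$, we estimate $W(y)=G(y_0)/G(y)$ by
$$\hat W(y)=\frac{\#\{i:T_i\le y_0,\ Y_i\ge y\vee y_0\}}{\#\{i:T_i\le y,\ Y_i\ge y\vee y_0\}},$$
where $0/0=1$ and $a/0=\infty$ for $a>0$. The capped weights and the empirical version of (2.1) are
$$w_u=W\wedge\frac{\zeta^\theta}{u},\qquad \hat w_u=\hat W\wedge\frac{\zeta^\theta}{u},\qquad \hat\omega_j(u)^2=u+u\sum_{l\ge0}s_l^{2j+\theta}\hat w_u(e^{s_l}).$$

**The estimator.** Fix a large constant $M$, and let
$$H_n=\{h=2^{-i}:0\le i\le n,\ u_n(h)\le1\},\qquad \hat H_n=\{h\in H_n:\hat\omega_0(u_n(h))\le1/M\}.$$
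For $h\in H_n$, fix a maximal subset of $S_{\mathcal F}$ with mutual distances at least $2h$. Assign to each $x\in S_{\mathcal F}$ a point $x_h$ of this subset with $d(x,x_h)<2h$, and put
$$\hat\Gamma_A(x,h)=\frac1n\sum_{i=1}^n\mathbb 1_{B(x_h,h)}(X_i)\,D_A(Y_i)\,\hat w_{u_n(h)}(Y_i).$$

Call $g\in[0,1]^p$ *$\mathbf k$-compatible at $x$* if $g_2\ge1/L$ and, for each $h\in\hat H_n$, there is $g^h\in\mathbb R^p$ such that
$$|g^h_\gamma-g_\gamma|\le3Lh^{k_\gamma},\qquad \big|m_{A'}(g^h)\hat\Gamma_A-m_A(g^h)\hat\Gamma_{A'}\big|\le M\hat\omega_{|A|}(u_n(h))\,\hat\Gamma_A\tag{2.5}$$
for all $\gamma$ and all $A\subset A'$ with $|A'|=|A|+1$. The compatible vectors form a compact polytope, possibly empty. This is a multivariate form of the intersection of confidence intervals of Goldenshluger and Nemirovski (1997).

Let $\mathcal K\subset(0,1]^p$ be finite, with a target rate $v_n(\mathbf k)>0$ for each member. Among the members whose polytope is nonempty, take one with the smallest $v_n(\mathbf k)$, breaking ties in a fixed order. Let $\hat g$ be the lexicographically smallest point of its polytope, and set
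$$\hat R(x)=\hat g_1/\hat g_2.$$
If all the polytopes are empty, set $\hat R(x)=1$.

## 3 Lower bounds for pointwise almost complete convergence

### 3.1 Assumptions

Let $\mathcal P(\mathbf k)$ be the class of models satisfying the following three conditions.

**(H1)** $L^{-1}\phi(h)\le\mu(B(x,h))\le L\phi(h)$ for all $x\in S_{\mathcal F}$ and $0<h\le1$.

**(H2)** $|g_\gamma(x)-g_\gamma(x')|\le L\,d(x,x')^{k_\gamma}$ for all $x,x'\in\mathcal F$ and $1\le\gamma\le p$.

**(H3)** $F_x((-\infty,e^z])\le Lz^\theta$ and $g_2(x)\ge1/L$ for all $x\in\mathcal F$ and $z\ge0$.

The truncation law is fixed. Throughout the paper it satisfies:

**(H4)** $G(y)>0$ for all $y>1$.

The lower bounds need some room in the constant $L$:

**(H5)** Some probability $\mu_0$ satisfies (H1) with $L/3$ in place of $L$, and $L\ge L_0$. Here $L_0$, given in the appendix, depends only on $p$.

Conditions (H1), (H2) and the bound on $g_2$ are the usual ones. When $S_{\mathcal F}=\{x_0\}$, one may take $\phi(h)=\mu_0(B(x_0,h))$, so the small ball function needs no regularity. Condition (H4) is the identifiability condition. The first part of (H3) is the power bound on the mass near $1$. Any other known positive endpoint reduces to $1$ by rescaling. An endpoint at zero is not covered.

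### 3.2 The result

We write $\mathbf k\wedge\mathbf k'$ for the coordinatewise minimum.

**Theorem 3.1.** *Assume (H4) and (H5). Let $\mathbf k,\mathbf k'\in(0,1]^p$, let $v_n>0$ be nonincreasing, and let $\tilde R_n$ be any estimators, possibly depending on $G$.*

*(a) If $\tilde R_n-R(x_0)=O_{a.co}(v_n)$ under each $P\in\mathcal P(\mathbf k)$, then $\varepsilon_n(\mathbf k)=O(v_n)$.*

*(b) If $\tilde R_n-R(x_0)=O_{a.co}(v_n)$ over $\mathcal P(\mathbf k)\cup\mathcal P(\mathbf k')$, then $\varepsilon_n(\mathbf k\wedge\mathbf k')=O(v_n)$.*

In (a), the constant may depend on $P$. Thus a faster rate fails at one fixed model, and not only along models that change with $n$.

The theorem follows from two lemmas. The first builds a perturbation near $y=1$ that moves $R$ and leaves prescribed moments unchanged. It uses a base law $F_0$, defined in the appendix, for which we put
$$R_0=\frac{F_0(y^{-1})}{F_0(y^{-2})},\qquad \psi(y)=y^{-1}-R_0y^{-2},\qquad \xi_\gamma(y)=y^{-\gamma}-F_0(y^{-\gamma}).$$

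**Lemma 3.2.** *There is $c_0>0$ with the following property. Let $A\subset\{1,\dots,p\}$ with $\{1,2\}\not\subset A$, let $u>0$, and let $0<a\le\omega_{|A|}(u)$. Then there is a function $\eta$ on $(1,\infty)$, vanishing near $1$, such that:*

*(i) $|\eta|\le\min\{1,\ a\zeta^{-p-\theta}\}$ and $F_0(\eta^2G)\le u$;*

*(ii) $F_0(\eta\xi_\gamma)=0$ for $\gamma\in A$, and $|F_0(\eta y^{-\gamma})|\le a$ for $0\le\gamma\le p$;*

*(iii) $|F_0(\eta\psi)|\ge c_0a$.*

For a measurable $\Phi(x,y)$ with $|\Phi|\le1/2$, let $P_\Phi$ be the model proportional to $(1+\Phi)\,\mu_0\otimes F_0$, with $F_x$ proportional to $(1+\Phi(x,\cdot))F_0$. Let $R_\Phi$ be its value of $R(x_0)$. Define the bump
$$b_h(x)=\min\{1,\ (2-2d(x,x_0)/h)_+\}.$$

**Lemma 3.3.** *Under (H4) and (H5), there is $\sigma_0\in(0,1/2]$ with the following property. Let $N\ge3$ and $0<h\le1$, and let $\eta$ be given by Lemma 3.2 with $u=u_N(h)$. Let $\Phi'=\Phi+\sigma b_h\eta$, where $0<\sigma\le\sigma_0$ and $|\Phi|,|\Phi'|\le\sigma_0$. Then*
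$$\sigma c_0a/3\le|R_{\Phi'}-R_\Phi|\le Ca,\qquad \chi^2(P^*_{\Phi'},P^*_\Phi)\le\lambda_N/4.$$
*Moreover, for any estimators, at least one $\Psi\in\{\Phi,\Phi'\}$ satisfies*
$$\sum_{n=N}^{2N-1}P_\Psi^*\big(|\tilde R_n-R_\Psi|\ge\sigma c_0a/6\big)\ge\sqrt N/4.\tag{3.1}$$

## 4 Uniform almost complete convergence

### 4.1 Assumptions

**(U1)** For all $\mathbf k,\mathbf k'\in\mathcal K$, equal or not,
$$\varepsilon_n(\mathbf k\wedge\mathbf k')=O\big(v_n(\mathbf k)\vee v_n(\mathbf k')\big).$$

**(U2)** $M\ge M_0$, where $M_0$ depends only on $p,\theta,L$ and a positive lower bound for $G(y_0)$.

We need no entropy condition on $S_{\mathcal F}$, because (H1) already bounds the number of balls used.

### 4.2 The result

**Theorem 4.1.** *Under (H4), (U1) and (U2), for every $\mathbf k\in\mathcal K$,*
$$\sup_{x\in S_{\mathcal F}}|\hat R(x)-R(x)|=O_{a.co}(v_n(\mathbf k))\quad\text{over }\mathcal P(\mathbf k).$$
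*Conversely, assume (H4) and (H5), and let the target rates be nonincreasing. If some estimator has these rates over these classes, even at the single point $x_0$, then (U1) holds.*

Taking $\mathcal K=\{\mathbf k\}$ shows that $\varepsilon_n(\mathbf k)$ is the exact rate on $\mathcal P(\mathbf k)$, both pointwise and uniformly in $x$. In this case the only prior information on $G$ that the estimator uses is the lower bound in (U2).

The upper bound is a consequence of three lemmas. In them, $P$ satisfies (H1) and (H3), and $n$ exceeds a threshold that does not depend on $P$. We write $\bar F(y)=\mathbb P(Y\ge y)$, and $F_B$ for the law of $Y$ given $X\in B$.

**Lemma 4.2.** *With probability at least $1-n^{-2}$, for all $u\in[\lambda_n,1]$ and $0\le j\le p$, we have $\hat\omega_j(u)\asymp\omega_j(u)$ and $|\hat w_u-w_u|\le Cw_u\delta_u$ on $(1,\infty)$. Here $\delta_u\le1$ is given by*
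$$\delta_u(y)=\sqrt{\lambda_nw_u(y)}\ \ (y\le y_0),\qquad \delta_u(y)=1\wedge\sqrt{\lambda_n/\bar F(y)}\ \ (y>y_0).$$

**Lemma 4.3.** *There is an event $E_n$, contained in that of Lemma 4.2 and of probability at least $1-Cn^{-2}$, on which*
$$\big|\hat\Gamma_A(x,h)/\pi_B-F_B(D_A)\big|\le C\omega_{|A|}(u_n(h))$$
*for all $x\in S_{\mathcal F}$, $h\in H_n$ and $A$. Here $B=B(x_h,h)$ and $\pi_B=G(y_0)\mu(B)/\tau$.*

**Lemma 4.4.** *Assume (U2), and fix $\mathbf k$ and $\mathbf k'$. On $E_n$, for every $x\in S_{\mathcal F}$:*

*(i) if $P\in\mathcal P(\mathbf k)$, then $(g_1(x),\dots,g_p(x))$ is $\mathbf k$-compatible at $x$;*

*(ii) if $g$ is $\mathbf k$-compatible and $g'$ is $\mathbf k'$-compatible at $x$, then $|g_1/g_2-g_1'/g_2'|\le C\varepsilon_n(\mathbf k\wedge\mathbf k')$.*

The rate can be computed in the standard cases.

**Corollary 4.5.** *(i) If $\sum_ls_l^\theta/G_l<\infty$, then $\varepsilon_n(\mathbf k)\asymp\inf_{0<h\le1}\{h^{k_1\wedge k_2}+\sqrt{u_n(h)}\}$, which is (1.1) at its best bandwidth.*

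*(ii) Let $\phi(h)\asymp h^q$ and $G(e^z)\asymp z^\alpha$ near zero, with $q,\alpha>0$. Then*
$$r_n(k,j)\asymp\lambda_n^{1/(\kappa_j+q/k)},\qquad \kappa_j=\max\Big\{2,\frac{\alpha+\theta}{\theta+j}\Big\},$$
*with $\lambda_n\log n$ in place of $\lambda_n$ when $\alpha=\theta+2j$.*

*(iii) Let $\log(1/\phi(h))\sim q\log^2(1/h)$ and $\log(1/G(e^z))\sim\alpha\log^2(1/z)$ near zero, with $q,\alpha>0$. Then*
$$\log\frac1{r_n(k,j)}\sim\Big(\frac{\log n}{q/k^2+\alpha/(\theta+j)^2}\Big)^{1/2}.$$

Case (iii) shows that the effect persists in infinite dimension. It covers a log-normal $T-1$ and, at its mean, a Gaussian curve with geometrically decreasing eigenvalues (see Mas, 2012).

**Corollary 4.6.** *Assume (H4) and (H5), and let $0<b<k\le1$ and $1\le m<p$. Let $\mathcal K$ consist of the vectors with $m$ coordinates equal to $k$ and the others equal to $b$. For a known $\mathbf k\in\mathcal K$ with $k_1\wedge k_2=b$, the exact rate is*
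$$r_n(k,0)\vee r_n(b,m).$$
*Over $\bigcup_{\mathbf k\in\mathcal K}\mathcal P(\mathbf k)$, the exact rate is*
$$r_n(k,0)\vee r_n\big(b,(2m-p)_+\big).$$
*If $m\le p/2$, the latter equals $\varepsilon_n(b,\dots,b)$. If $m>p/2$, in the setting of Corollary 4.5(ii) with $\alpha>\theta$, it is smaller than $\varepsilon_n(b,\dots,b)$ by a power of $n$.*

**Example.** In Corollary 4.5(ii), take $q=\theta=1$, $\alpha=4$ and $p=4$, and let all four moments be Hölder with exponent $1/4$. Formula (1.1) would give $\lambda_n^{1/6}$. The exact rates are as follows.

| Additional information | Exact rate |
|---|---|
| none | $\lambda_n^{1/9}$ |
| one specified moment is Lipschitz | $\lambda_n^{2/13}$ |
| $g_3$ and $g_4$ are Lipschitz | $\lambda_n^{1/6}$ |
| two unspecified moments are Lipschitz | $\lambda_n^{1/9}$ |
| three unspecified moments are Lipschitz | $\lambda_n^{1/6}$ |

The effect already appears with the two usual moments. For $q=\theta=1$ and $\alpha=p=2$, the classes $\mathcal P(1,\frac12)$, $\mathcal P(\frac12,1)$ and $\mathcal P(1,1)$ all have rate $\lambda_n^{1/4}$. The union of the first two has rate $\lambda_n^{1/5}$, as does $\mathcal P(\frac12,\frac12)$.

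**Remark.** Take $\mathcal F=\mathbb R$, $S_{\mathcal F}=\{0\}$ and $\mu_0$ uniform on $[-1,1]$. The models built for Theorem 3.1(a) then have a symmetric design. They satisfy hypotheses (H1)–(H7) of Altendji (preprint), with $\beta(x,x')=\delta(x,x')=x-x'$, the uniform kernel and any admissible bandwidth. By the example, the bound (1.1) stated there needs a further condition on the truncation, whichever estimator is used.

## References

[1] Altendji, B. Functional local linear estimation for the relative regression under left-truncation. Preprint.

[2] Altendji, B., Demongeot, J., Laksaci, A. and Rachdi, M. (2018). Functional data analysis: estimation of the relative error in functional regression under random left-truncation model. *J. Nonparametr. Stat.* **30**: 472–490.

[3] Antos, A., Györfi, L. and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference* **83**: 91–100.

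[4] Boucetta, A., Guessoum, Z. and Ould-Saïd, E. (2023). Functional relative error regression under left truncation and right censoring. arXiv:2311.11622.

[5] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9**: 323–375.

[6] Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33**: 2311–2343.

[7] Demongeot, J., Hamie, A., Laksaci, A. and Rachdi, M. (2016). Relative-error prediction in nonparametric functional statistics: theory and practice. *J. Multivariate Anal.* **146**: 261–268.

[8] Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

[9] Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6**: 135–170.

[10] Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* **78**: 2021–2042.

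[11] Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.* **6**: 1745–1778.

[12] Nevo, A. (2003). Using weights to adjust for sample selection when auxiliary information is available. *J. Bus. Econom. Statist.* **21**: 43–52.

[13] Park, H. and Stefanski, L. A. (1998). Relative-error prediction. *Statist. Probab. Lett.* **40**: 227–236.

[14] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[15] Woodroofe, M. (1985). Estimating a distribution function with truncated data. *Ann. Statist.* **13**: 163–177.

## 5 Appendix. Proofs

The positive constants $c$ and $C$ never depend on the sample size, on $x,h,u,a$, or on $P$. In Lemmas 4.2 and 4.3, they depend only on the quantities listed in (U2).

The quantity $\omega_j(u)$ is nondecreasing in $u$ and nonincreasing in $j$. By (H4) and dominated convergence, $\omega_j(0+)=0$, so $r_n(k,j)\to0$. Keeping one term in (2.1) gives
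$$\omega_j(u)^2\ge u\wedge1,\qquad s_l^j\,t_l(u)\le\omega_j(u).\tag{5.1}$$

**The base law.** Let $y_1\ge3$. With probability $y_1^{-2}$, draw $\log Y$ from the density $\theta z^{\theta-1}$ on $(0,1]$. Otherwise draw $Y$ uniformly on $[y_1,2y_1]$. This defines $F_0$, and
$$F_0((-\infty,e^z])\le z^\theta\ \ (z\ge0),\qquad \frac1{5y_1^2}\le F_0(y^{-2})\le\frac2{y_1^2},\qquad R_0\ge y_1/5.$$

Given $A$, put $c_\gamma=\prod_{\gamma'\in\bar A}(\gamma'-\gamma)$, which vanishes exactly when $\gamma\in\bar A$. By (2.3),
$$y^{-\gamma}-c_\gamma D_{A\cup\{\gamma\}}\in V_A\qquad(1\le\gamma\le p).\tag{5.2}$$
Hence $\psi-\psi_A\in V_A$, where $\psi_A=c_1D_{A\cup\{1\}}-R_0c_2D_{A\cup\{2\}}$. We choose $y_1$ so that
$$F_0(\psi_A)\ne0\quad\text{whenever }\{1,2\}\not\subset A.\tag{5.3}$$

If exactly one of $c_1,c_2$ is nonzero, (5.3) follows from the positivity in (2.4). If both are nonzero, the ratio $D_{A\cup\{1\}}/D_{A\cup\{2\}}$ is continuous on $(1,\infty)$ with finite limits at both ends, so it is bounded. Then $\psi_A$ has a constant nonzero sign once $R_0$ is large. So a value of $y_1$ depending only on $p$ will do.

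Put $L_0=15y_1^2$. Under $P_\Phi$, the densities $d\mu/d\mu_0$ and $dF_x/dF_0$ lie in $[1/3,3]$. By (H5), every $P_\Phi$ therefore satisfies (H1) and (H3). Its moments are
$$g_\gamma(x)=F_0(y^{-\gamma})+\frac{F_0(\Phi(x,\cdot)\xi_\gamma)}{1+F_0(\Phi(x,\cdot))}.\tag{5.4}$$

***Proof.* (Lemma 3.2)**

Let $j=|A|$, and take a chain $A_0\subset\dots\subset A_j=A$ as in Section 2.

*One scale.* For small $s$, we seek a polynomial $Q_s$ of degree at most $j$ such that the signed measure
$$\nu_s(f)=\int_{1/2}^1f(e^{sv})Q_s(v)\,dv$$
satisfies
$$\nu_s(f)=s^jF_0(f)\qquad\text{for all }f\in V_A.\tag{5.5}$$
This is the linear system
$$\int_{1/2}^1s^{-i}D_{A_i}(e^{sv})Q_s(v)\,dv=s^{j-i}F_0(D_{A_i}),\qquad 0\le i\le j.$$
By (2.4), $s^{-i}D_{A_i}(e^{sv})\to v^i/i!$ uniformly as $s\to0$. The matrix of the system thus converges to an invertible matrix, and the right side is bounded. So $Q_s$ exists and is uniformly bounded for small $s$.

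The measure $\nu_s$ is carried by $\{s/2<\log y\le s\}$, and $|d\nu_s/dF_0|\le Cs^{-\theta}$. From (2.4), (5.2), (5.5) and $F_0(\psi)=0$, we obtain
$$\nu_s(\xi_\gamma)=0\ \ (\gamma\in A),\qquad |\nu_s(y^{-\gamma})|\le Cs^j\ \ (0\le\gamma\le p),$$
$$\nu_s(\psi)=-s^jF_0(\psi_A)+O(s^{j+1}).$$
By (5.3), there is $l_0$ such that, for $s\le2^{-l_0}$, all of this holds and $\nu_s(\psi)$ has a fixed sign and modulus at least $cs^j$.

*All scales.* Put $a_l=a\,s_l^{j+\theta}t_l(u)/\omega_j(u)^2$. Using (5.1), $t_l(u)G_l\le u$ and $a\le\omega_j(u)$, we get
$$\sum_ls_l^ja_l=a,\qquad a_l\le\min\{s_l^\theta,\ as_l^{-j}\},\qquad \sum_la_l^2s_l^{-\theta}G_l\le u.$$
Choose $l_1$ with $\sum_{l\le l_1}s_l^ja_l\ge a/2$. Let $\tilde\eta$ be the density of $\sum_{l\le l_1}a_l\nu_{s_{l+l_0}}$ with respect to $F_0$. It vanishes near $1$.

The summands are carried by disjoint sets. The $l$-th set has $F_0$-mass at most $s_l^\theta$, and on it we have $|\tilde\eta|\le Ca_ls_l^{-\theta}$, $\zeta\le s_l$ and $G\le G_l$. Thus $\tilde\eta$ satisfies the equalities in (ii), and it satisfies all the inequalities up to constant factors. A small constant multiple of $\tilde\eta$ is the required $\eta$. □

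***Proof.* (Lemma 3.3)**

Since $b_h(x_0)=1$,
$$R_{\Phi'}-R_\Phi=\frac{\sigma F_0\big(\eta\,(y^{-1}-R_\Phi y^{-2})\big)}{F_0\big((1+\Phi'(x_0,\cdot))y^{-2}\big)}.$$
The denominator lies between $F_0(y^{-2})/2$ and $3/2$. For small $\sigma_0$, we have $|R_\Phi-R_0|\le C\sigma_0\le c_0/2$. Parts (ii) and (iii) of Lemma 3.2 now give both bounds on $|R_{\Phi'}-R_\Phi|$.

Put $U=(\Phi'-\Phi)/(1+\Phi)$, so that $1+U\ge1/3$. The likelihood ratio of one observed triple is $(1+U)/(1+\mathbb E^*_\Phi U)$. Hence
$$\chi^2(P^*_{\Phi'},P^*_\Phi)\le9\,\mathbb E_\Phi^*U^2\le\frac{36\sigma^2}{F_0(G)}\,\mu_0(B(x_0,h))\,F_0(\eta^2G)\le\frac{12L\sigma^2}{F_0(G)}\lambda_N.$$
This is at most $\lambda_N/4$ for small $\sigma_0$.

For $n<2N$, the Kullback–Leibler divergence between the two sample laws is therefore at most $\frac12\log N$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6), the two error probabilities of any test sum to at least $\frac12e^{-KL}\ge\frac12N^{-1/2}$. Apply this to the test that selects whichever of $R_\Phi,R_{\Phi'}$ is closer to $\tilde R_n$. Summing over $N\le n<2N$ gives (3.1). □

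***Proof.* (Theorem 3.1)**

We use two facts about Hölder functions. First, a $[0,1]$-valued function that is $k$-Hölder with constant $1$ is also $k'$-Hölder with constant $1$ for every $k'\le k$. Second, if $0<k\le1$, $h_{i+1}^k\le h_i^k/2$ and $|d_i|\le h_i^k$, then
$$\sum_id_ib_{h_i}\ \text{ is $k$-Hölder with constant }2/k.\tag{5.6}$$
Indeed, the sum is a continuous function of $r=d(x,x_0)$. It varies only on the disjoint intervals $(h_i/2,h_i)$, where its slope is at most $2h_i^{k-1}\le2r^{k-1}$ in modulus. Integration and $|r^k-r'^k|\le|r-r'|^k$ give (5.6).

*Part (a).* Suppose that $v_N/\varepsilon_N(\mathbf k)\to0$ along an infinite set $\mathcal N$. After passing to a subset, one index $\gamma^*$ attains the maximum in (2.2) for all $N\in\mathcal N$. Put $k=k_{\gamma^*}$ and $A=\{\gamma:k_\gamma>k\}$. Since $k\ge k_1\wedge k_2$, we have $\{1,2\}\not\subset A$.

For large $N\in\mathcal N$, set
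$$a=\varepsilon_N(\mathbf k)/2,\qquad h=a^{1/k}\le1.\tag{5.7}$$
The definition of $r_N$ gives $h^k+\omega_{|A|}(u_N(h))\ge2a$, that is, $a\le\omega_{|A|}(u_N(h))$. So Lemma 3.2 provides a function $\eta$.

We superpose these perturbations along a sparse sequence, a standard device for lower bounds at a fixed law (compare Antos et al., 2000). Choose $N_1<N_2<\cdots$ in $\mathcal N$, with associated $a_i,h_i,\eta_i$, such that for $i\ge2$:

- $N_i\ge2N_{i-1}$, $a_i\le2^{-i}a_{i-1}$ and $\sqrt{\lambda_{N_i}}\le2^{-i}N_{i-1}^{-2}$;
- $|\eta_i|\le2^{-i}$ wherever one of $\eta_1,\dots,\eta_{i-1}$ is nonzero.

The last requirement can be met by Lemma 3.2(i), because the earlier functions vanish near $1$. It implies $\sum_i|\eta_i|\le2$.

Fix a small $\sigma\le\sigma_0/2$ and put $\Phi_0=0$. By Lemma 3.3, we can choose $\iota_i\in\{0,1\}$ successively so that $\Phi_i=\Phi_{i-1}+\sigma\iota_ib_{h_i}\eta_i$ satisfies (3.1) with $N=N_i$ and $a=a_i$. Let $\Phi=\lim_i\Phi_i$.

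By (5.4) and Lemma 3.2(ii), the moments of $P_\Phi$ with $\gamma\in A$ are constant. Applying (5.6) to the numerator and denominator in (5.4), all its moments are $k$-Hölder with constant $C\sigma$, which is at most $1$ for small $\sigma$. Since $k_\gamma\le k$ outside $A$, we have $P_\Phi\in\mathcal P(\mathbf k)$.

By bounded convergence, $R_{\Phi_i}\to R_\Phi$ and $P^*_{\Phi_i}\to P^*_\Phi$ in total variation. Summing the bounds of Lemma 3.3 over the later steps gives
$$|R_\Phi-R_{\Phi_i}|\le C2^{-i}a_i,\qquad \mathrm{TV}(P^*_\Phi,P^*_{\Phi_i})\le N_i^{-2}.$$
For $n<2N_i$, the two sample laws thus differ by at most $2/N_i$ in total variation. Hence, for large $i$,
$$\sum_{n=N_i}^{2N_i-1}P_\Phi^*\big(|\tilde R_n-R_\Phi|\ge\sigma c_0a_i/12\big)\ge\sqrt{N_i}/4-2.$$
On these blocks $v_n\le v_{N_i}=o(a_i)$. So the rate $O_{a.co}(v_n)$ fails under $P_\Phi$, a contradiction.

*Part (b).* Suppose that $v_N/\varepsilon_N(\mathbf k\wedge\mathbf k')\to0$ along an infinite set. Define $k,A,a,h,\eta$ as above for the vector $\mathbf k\wedge\mathbf k'$, so that $A=\{\gamma:k_\gamma>k\text{ and }k'_\gamma>k\}$.

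The functions $\xi_1,\dots,\xi_p$ are bounded and linearly independent in $L^2(F_0)$. So their span contains a function $\eta'$ with $|\eta'|\le Ca$ and
$$F_0(\eta'\xi_\gamma)=\begin{cases}0&\text{if }k_\gamma>k,\\-F_0(\eta\xi_\gamma)&\text{if }k_\gamma\le k.\end{cases}$$
Put $\Phi=\sigma b_h\eta'$ and $\Phi'=\Phi+\sigma b_h\eta$. For a small fixed $\sigma$, both are bounded by $\sigma_0$, and all the moments of both models are $k$-Hölder with constant $1$.

Under $P_\Phi$, the moment $g_\gamma$ is constant when $k_\gamma>k$. Under $P_{\Phi'}$, it is constant when $k_\gamma\le k$ and when $\gamma\in A$, hence whenever $k'_\gamma>k$. Therefore $P_\Phi\in\mathcal P(\mathbf k)$ and $P_{\Phi'}\in\mathcal P(\mathbf k')$. Since $v_n\le v_N=o(a)$ for $N\le n<2N$, (3.1) contradicts the assumed rate over the union. □

***Proof.* (Lemma 4.2)**

Write $\lambda=\lambda_n$, and let $P_n^*$ be the empirical measure. The quadrants $Q=\{T\le t,\ Y\ge y\}$ cut out at most $(2n+1)^2$ subsets from $2n$ points. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) therefore give, with probability at least $1-n^{-2}$,
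$$|P_n^*(Q)-P^*(Q)|\le C\big(\sqrt{\lambda P^*(Q)}+\lambda\big)\quad\text{for all quadrants }Q.\tag{5.8}$$
For $t\le y$, we have $P^*(Q)=G(t)\bar F(y)/\tau$. Also $\bar F(y_0)\ge1/2$ by (H3).

Let $y\le y_0$. The quadrant in the numerator of $\hat W(y)$ has probability at least $G(y_0)/2$, and $W(y)\ge1$. So (5.8) gives
$$|1/\hat W-1/W|\le C\big(\sqrt{\lambda/W}+\lambda\big).$$
Now $1/w_u=\max\{1/W,\ u/\zeta^\theta\}\ge\lambda$, and likewise with hats. Hence
$$|1/\hat w_u-1/w_u|\le C\sqrt{\lambda/w_u}\le\frac1{2w_u}+C^2\lambda.$$
As $\lambda\le\min\{1/w_u,1/\hat w_u\}$, this gives $\hat w_u\asymp w_u$. Multiplying the first inequality by $w_u\hat w_u$ gives $|\hat w_u-w_u|\le Cw_u\sqrt{\lambda w_u}$.

Let $y>y_0$. Then $W$ and $\hat W$ lie in $[0,1]$. The numerator quadrant is contained in the denominator quadrant $Q$, and $P^*(Q)\ge G(y_0)\bar F(y)$. By (5.8),
$$|\hat w_u-w_u|\le|\hat W-W|\le1\wedge C\Big(\sqrt{\lambda/P^*(Q)}+\lambda/P^*(Q)\Big)\le C\delta_u.$$
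The claim follows because $w_u\ge\min\{G(y_0),1/(2L)\}$ here.

Finally, $u\hat w_u(e^{s_l})\asymp uw_u(e^{s_l})\asymp t_l(u)$ when $e^{s_l}\le y_0$. The remaining levels contribute $O(u)$ to both $\omega_j^2$ and $\hat\omega_j^2$, and each of these is at least $u$. Hence $\hat\omega_j\asymp\omega_j$. □

***Proof.* (Lemma 4.3)**

Write $u=u_n(h)$, $j=|A|$, $w=w_u$, $t_l=t_l(u)$ and $\omega=\omega_j(u)$. Partition $(1,\infty)$ into $I_0=(e,\infty)$ and $I_l=(e^{s_l},e^{2s_l}]$ for $l\ge1$. On $I_l$, we have $D_A\le Cs_l^j$ and $uw\le Ct_l$. Moreover $F_B(I_l)\le Cs_l^\theta$ by (H3). So (2.1) and (5.1) give
$$u\sup(D_Aw)\le C\omega,\qquad uF_B(D_A^2w)\le C\omega^2.\tag{5.9}$$

*Bias of the cap.* If $w<W$ somewhere on $I_l$, then $s_l^\theta<u/G_l$, so $t_l=s_l^\theta$. Summing a geometric series from the first such level and using (5.1),
$$0\le F_B(D_A)-F_B(D_Aw/W)\le C\sum_{l:\,t_l=s_l^\theta}s_l^{j+\theta}\le C\omega.\tag{5.10}$$

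*Fluctuations.* For a deterministic $f$ with $0\le f\le D_Aw$, put $Z_i=\mathbb 1_B(X_i)f(Y_i)/\pi_B$. Then
$$\mathbb E^*Z_i=F_B(f/W),\qquad \mathbb E^*Z_i^2\le F_B(D_A^2w)/\pi_B,\qquad 0\le Z_i\le\sup(D_Aw)/\pi_B.$$
By (H1), $\lambda_n/\pi_B\le Cu$. Bernstein's inequality and (5.9) give, with probability at least $1-2n^{-4}$,
$$\Big|\frac1n\sum_iZ_i-F_B(f/W)\Big|\le C\omega.\tag{5.11}$$

For a given $h\in H_n$, the distinct balls $B(x_h,h)$ are disjoint, so there are at most $L/\phi(h)\le Ln$ of them. Let $E_n$ be the event on which (5.8) holds and (5.11) holds for all $h,B,A$, both for $f=D_Aw$ and for $f=D_Aw\delta_u$. Its probability is at least $1-Cn^{-2}$.

*Estimated weights.* By Lemma 4.2 and (5.11), replacing $w$ with $\hat w_u$ changes the normalized sum by at most $C\omega+CF_B(D_A\delta_u)$. Put $\bar F_B(y)=F_B([y,\infty))$, so that $\bar F\ge\mu(B)\bar F_B$. Under $F_B$, the variable $\bar F_B(Y)$ is stochastically at least as large as a uniform variable, so $F_B(\bar F_B^{-1/2})\le2$. Using the Cauchy–Schwarz inequality on $(1,y_0]$, and then (5.9) and (5.1),
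$$F_B(D_A\delta_u)\le\sqrt{\lambda_nF_B(D_A^2w)}+C\sqrt{\lambda_n/\mu(B)}\le C\omega.$$
Together with (5.10) and (5.11), this proves the lemma. □

***Proof.* (Lemma 4.4)**

Choose $0<z_1<z_2$ with $Lz_1^\theta\le1/(4L)$ and $e^{-2z_2}\le1/(4L)$. By (H3), each $F_x$ gives mass at least $1/(2L)$ to $(e^{z_1},e^{z_2}]$. So $c\le F_B(D_A)\le C$ by (2.4).

For $h\in\hat H_n$, the error in Lemma 4.3 is at most $C/M$. If $M_0$ is large enough, then $\hat\Gamma_A/\pi_B\ge c/2$, and all the ratios $\hat\rho=\hat\Gamma_{A'}/\hat\Gamma_A$ are bounded by a constant that does not depend on $M$.

(i) Take $g^h_\gamma=F_B(y^{-\gamma})$. The first condition in (2.5) follows from (H2) and $B\subset B(x,3h)$. For the second, note that $m_A(g^h)=F_B(D_A)$ and
$$m_{A'}(g^h)-\hat\rho\,m_A(g^h)=\Big(F_B(D_{A'})-\frac{\hat\Gamma_{A'}}{\pi_B}\Big)+\hat\rho\Big(\frac{\hat\Gamma_A}{\pi_B}-F_B(D_A)\Big).$$
By Lemmas 4.2 and 4.3, this is at most $C\hat\omega_{|A|}(u_n(h))$ in modulus. It suffices to take $M_0\ge C$.

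(ii) Since $h\le1$, both vectors are $(\mathbf k\wedge\mathbf k')$-compatible. So we may assume $\mathbf k=\mathbf k'$.

We first check that, for fixed $k,j$ and large $n$,
$$\min_{h\in\hat H_n}\{h^k+\omega_j(u_n(h))\}\le Cr_n(k,j).\tag{5.12}$$
Take $h\in(0,1]$ for which the sum is at most $2r_n(k,j)$, and round it up to the nearest $h'\in\{2^{-i}:0\le i\le n\}$. By (5.1), $u_n(h')\to0$, so $h'\in\hat H_n$ for large $n$. Also $h'\le\max\{2h,2^{-n}\}$, and $2^{-nk}\le\sqrt{\lambda_n}\le r_n(k,j)$ for large $n$. This proves (5.12).

Now list the indices with $k_\gamma\ge k_1\wedge k_2$ as $\gamma_1,\gamma_2,\dots$, in nonincreasing order of their exponents. Put $A_i=\{\gamma_1,\dots,\gamma_i\}$ and $\Delta_i=|m_{A_i}(g)-m_{A_i}(g')|$, so that $\Delta_0=0$.

Every exponent indexed by $A_i$ is at least $k_{\gamma_i}$. For $h\in\hat H_n$, condition (2.5) therefore gives
$$\Big|m_{A_i}(g)-\frac{\hat\Gamma_{A_i}}{\hat\Gamma_{A_{i-1}}}\,m_{A_{i-1}}(g)\Big|\le C\big\{h^{k_{\gamma_i}}+\omega_{i-1}(u_n(h))\big\},$$
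and the same bound holds for $g'$. Subtract the two, and use (5.12) and $i-1\ge j_{\gamma_i}$:
$$\Delta_i\le C\Delta_{i-1}+Cr_n(k_{\gamma_i},i-1)\le C\Delta_{i-1}+C\varepsilon_n(\mathbf k).$$
So every $\Delta_i$ is at most $C\varepsilon_n(\mathbf k)$.

The list contains $1$ and $2$, so $g_1$ and $g_2$ are fixed linear combinations of the $m_{A_i}(g)$. Since $g,g'\in[0,1]^p$ and $g_2,g_2'\ge1/L$, the claim follows. □

***Proof.* (Theorem 4.1)**

Let $P\in\mathcal P(\mathbf k)$ and work on $E_n$. By Lemma 4.4(i), the polytope of $\mathbf k$ contains the true vector at every $x$. The member $\hat{\mathbf k}$ selected at $x$ thus satisfies $v_n(\hat{\mathbf k})\le v_n(\mathbf k)$. By Lemma 4.4(ii) and (U1),
$$|\hat R(x)-R(x)|\le C\varepsilon_n(\mathbf k\wedge\hat{\mathbf k})\le Cv_n(\mathbf k).$$
Since $\sup_PP^*(E_n^c)\le Cn^{-2}$ for large $n$, the first assertion follows. The converse is Theorem 3.1(b) applied with $v_n=v_n(\mathbf k)\vee v_n(\mathbf k')$. □

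***Proof.* (Corollary 4.5)**

By monotonicity, for any $h\in(0,1]$ the number $r_n(k,j)$ lies between the minimum and the sum of $h^k$ and $\omega_j(u_n(h))$. So it suffices to evaluate $\omega_j$ near zero and balance the two terms.

(i) By (2.1) and (5.1), $\omega_j(u)\asymp\sqrt u$ for $u\le1$ and every $j$.

(ii) Put $s=u^{1/(\alpha+\theta)}$. Then
$$\omega_j(u)^2\asymp s^{2(j+\theta)}+u\sum_{l:\,s_l>s}s_l^{2j+\theta-\alpha}.$$
This has order $u^{2/\kappa_j}$ if $\alpha\ne\theta+2j$, and order $u\log(1/u)$ otherwise. Balancing gives the stated rates.

(iii) Let $l_*$ be the first level with $s_l^\theta G_l\le u$. Then $\log(1/s_{l_*})\sim\sqrt{\log(1/u)/\alpha}$ and $\omega_j(u)\ge s_{l_*}^{j+\theta}$. For fixed $\delta\in(0,1)$, the levels $l\le(1-\delta)l_*$ contribute $O(u^\delta)$ to $\omega_j(u)^2$. The other levels contribute $O(s_{l_*}^{2(1-\delta)(j+\theta)})$. Hence
$$\log(1/\omega_j(u))\sim(j+\theta)\sqrt{\log(1/u)/\alpha}.$$
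Take $h=e^{-\ell_n/k}$, where $\ell_n$ is the right side of the claimed equivalence. Both terms then equal $e^{-(1+o(1))\ell_n}$. □

***Proof.* (Corollary 4.6)**

The first rate is (2.2). By Theorems 3.1(b) and 4.1, the exact rate over the union is $\max_{\mathbf k,\mathbf k'\in\mathcal K}\varepsilon_n(\mathbf k\wedge\mathbf k')$.

The vector $\mathbf k\wedge\mathbf k'$ has $m'\ge(2m-p)_+$ coordinates equal to $k$. Its rate is at most $r_n(k,0)\vee r_n(b,m')$, with equality if its first coordinate is $b$. Since $m<p$, some pair has $m'=(2m-p)_+$ and first coordinate $b$. This gives the second rate.

If $m\le p/2$, that rate equals $r_n(b,0)=\varepsilon_n(b,\dots,b)$. The last assertion follows from Corollary 4.5(ii), because $q/k<q/b$, and $\kappa_j<\kappa_0$ for $j\ge1$ when $\alpha>\theta$. □
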